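# A Short Proof of Acceleration for Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang, Efimov, Wei, Chi and Chen (2024) introduced two training-free diffusion samplers. After $T$ steps in dimension $d$, their total-variation bounds are $\widetilde O(d^6/T^2)$ for the deterministic sampler and $\widetilde O(d^3/T)$ for the stochastic one, plus score estimation terms. We give short, self-contained proofs of both theorems for the same samplers, learning rates and assumptions. For the deterministic sampler, one application of the Schwarz lemma in a complex step size controls the discretization, score and Jacobian errors together. A one-dimensional maximal inequality supplies the injectivity needed to change variables. For the stochastic sampler, a coupling reduces each step to a comparison of Gaussians with equal covariance. The rates improve to $\widetilde O(d^3/T^2)$ and $\widetilde O(d^{3/2}/T)$.

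## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021b) generate data by removing noise in many small steps. Every step calls a neural network, so a basic theoretical question is how quickly the sampling error falls as steps are added.

### 1.1 Score-based diffusion models

A forward chain $X_0\to X_1\to\cdots\to X_T$ turns a data point into nearly Gaussian noise. A sampler $Y_T\to\cdots\to Y_1$ tries to retrace its marginals using estimates of the scores $\nabla\log p_{X_t}$. There are two main kinds.

- *Stochastic samplers*, such as DDPM (Ho et al., 2020), add fresh noise at each step.
- *Deterministic samplers*, such as DDIM (Song et al., 2021a), discretize the probability flow ODE.

### 1.2 Convergence theory for accelerated samplers

Li et al. (2024a) proposed an accelerated sampler of each kind, with guarantees that need neither smoothness nor log-concavity of the data. Their main theorem gives the rate $1/T^2$ for the deterministic sampler.

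Its proof follows the density ratio $p_{X_t}/p_{Y_t}$ along whole trajectories. It uses a stopping time, five classes of initial points, and two explicit second-order expansions in posterior moments that must be matched term by term. Several cases are referred to Li et al. (2023). The proof also changes variables as though the update maps were injective. The assumptions do not guarantee this, since a score estimate may fold space on a set of small probability.

> *Can the accelerated rate be deduced directly from the order of the scheme, without expanding any density?*

### 1.3 Our contributions

We show that it can.

- **Deterministic sampler.** We bound each step separately under the true marginal, so there are no stopping times and the sampler's density never appears. The one-step density ratio is the value at $z=1$ of a bounded holomorphic function equal to $1+O(z^3)$ at the origin. The Schwarz lemma then replaces all remainder estimates. Only the true score and its Jacobian need quantitative bounds. We also prove that the updates are injective outside a set of small probability.
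- **Stochastic sampler.** A two-stage Gaussian coupling gives the KL bound without approximating the reverse conditional density.

Both proofs use only the textbook facts listed in Appendix A.

### 1.4 Other related works

**Deterministic samplers.** Summing one-step total-variation errors is a known device, used for DDIM by Liang et al. (2025). The closest outline to ours is that of Zhou et al. (2026) for Euler steps in flow matching. They sum such errors and bound the same kind of density ratio on a set where the update is injective. Li et al. (2024b) use the continuity equation for invertible updates.

Higher-order results for other schemes rest on different hypotheses. Huang et al. (2025) assume bounded first and second derivatives of the score estimates. Li et al. (2025) and Wei and Huang (2026) assume accuracy at the solver's internal evaluation points, whereas here that accuracy must be derived.

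**Analyticity and Lipschitz approximation.** Local holomorphic bounds for scores, of the type in Lemma 4, appear in the preprints arXiv:2612.37978 and arXiv:2612.10145, which derive Cauchy estimates from them. Wang and Zhang (2026) also use local analyticity. We apply such bounds to the density ratio of a whole numerical step, with the estimation errors included.

The fact that Sobolev functions are Lipschitz off a small set is classical (Liu, 1977). Ambrosio et al. (2017) and Shaposhnikov (2019) give dimension-free Gaussian versions. Lemma 2 is a variant for Gaussian mixtures, proved in the spirit of the method of rotations (Calderón and Zygmund, 1956).

**Stochastic samplers.** We take from Jain and Zhang (2025) the idea of viewing a step as an ODE step followed by noise, which turns a position error into a KL error.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$. The product $v^\top w$ involves no conjugation. The spectral, Frobenius and nuclear norms satisfy $\|M\|\le\|M\|_{\rm F}\le\|M\|_*\le d\|M\|$.

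The Jacobian of $f$ is $Df$, and $f_\#P$ is the image of a measure $P$ under $f$. We identify a density with its measure and set $\mathsf{TV}(P,Q)=\sup_A\{P(A)-Q(A)\}$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $\widetilde O$ hides logarithmic factors.

## 2 Problem settings

### 2.1 Model and sampling process

The forward process starts from $X_0\sim p_{\sf data}$ and evolves by
$$X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t,\qquad \alpha_t=1-\beta_t,$$
with independent $W_t\sim\mathcal N(0,I)$. Put $\overline\alpha_t=\prod_{i\le t}\alpha_i$. Let $q_t$ be the density of $X_t$, let $s_t^\star=\nabla\log q_t$, and let $s_t$ be a Borel estimate of $s_t^\star$. Both samplers start from $Y_T\sim\mathcal N(0,I)$, and $p_t$ denotes the law of $Y_t$.

### 2.2 Assumptions

We adopt the setting of Li et al. (2024a). The learning rates are
$$\beta_1=T^{-c_0},\qquad \beta_t=\eta\min\{\beta_1(1+\eta)^t,1\}\quad(t\ge2),\qquad \eta:=\frac{c_1\log T}{T}.\tag{1}$$

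**Assumption 1.** $|X_0|\le T^{c_R}$ almost surely, for a constant $c_R>0$.

**Assumption 2.** $\frac1T\sum_t\mathbb E_{q_t}|s_t-s_t^\star|^2\le\varepsilon_{\sf score}^2$.

**Assumption 3.** Each $s_t$ is $C^1$, and $\frac1T\sum_t\mathbb E_{q_t}\|Ds_t-Ds_t^\star\|\le\varepsilon_{\sf Jacobi}$.

We make two conventions of that paper explicit.

- *Large constants.* We take $c_0>0$, $c_1\ge\max\{4c_0,4c_R+8\}$, and $T\ge2$ large enough that $\eta\le1/20$. The condition on $c_1$ ensures that $q_T$ is close to Gaussian.
- *Range of the sums.* The sums run over $1\le t\le T$. For the deterministic sampler they also include $t=T+1$, because its first step calls $s_{T+1}$. The original proof uses the error of $s_{T+1}$ as well. Remark 1 covers the case where only $s_1,\dots,s_T$ are given.

## 3 Algorithms and main theory

### 3.1 Accelerated ODE-based sampler

For $t=T,\dots,2$, the deterministic sampler of Li et al. (2024a) computes
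$$\begin{aligned}
Y_t^-&=\sqrt{\alpha_{t+1}}\Big(Y_t-\frac{\beta_{t+1}}2s_t(Y_t)\Big),\\
Y_{t-1}&=\frac1{\sqrt{\alpha_t}}\Big(Y_t+\frac{\beta_t}2s_t(Y_t)+\frac{\beta_t^2}{4\beta_{t+1}}\big(s_t(Y_t)-\sqrt{\alpha_{t+1}}\,s_{t+1}(Y_t^-)\big)\Big).
\end{aligned}\tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, the sampler (2) with learning rates (1) satisfies*
$$\mathsf{TV}(q_1,p_1)\le C_1\Big(\frac{(d+\log T)^3\log^3T}{T^2}+\sqrt{d+\log T}\,(\log T)\,\varepsilon_{\sf score}+(d\log T)\,\varepsilon_{\sf Jacobi}\Big),$$
*where $C_1$ depends only on $c_1$.*

The proof is in Appendix B. We note two consequences.

- *The original theorem.* Since $d+\log T\le2d\log T$, the right-hand side is at most a constant times
$$\frac{d^6\log^6T}{T^2}+\sqrt{d\log^3T}\,\varepsilon_{\sf score}+(d\log T)\,\varepsilon_{\sf Jacobi}.$$
This is Theorem 1 of Li et al. (2024a).
- *Iteration complexity.* With exact scores, accuracy $\varepsilon$ takes $\widetilde O(d^{3/2}/\sqrt\varepsilon)$ steps, in place of $\widetilde O(d^3/\sqrt\varepsilon)$.

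**Interpretation via a complex step size.** Multiply the step sizes by $z\in\mathbb C$ and the estimation errors' contributions to the update by $z^3$. The resulting scheme still agrees with the exact flow to second order in $z$, so its density ratio is $1+O(z^3)$. Crude bounds keep this ratio bounded on a large disc $|z|<r$. Its value at $z=1$ is therefore $1+O(r^{-3})$.

### 3.2 Accelerated SDE-based sampler

With independent $Z_t,Z_t^+\sim\mathcal N(0,I)$, the stochastic sampler of Li et al. (2024a) computes
$$Y_t^+=Y_t+\sqrt{\beta_t/2}\,Z_t,\qquad Y_{t-1}=\frac1{\sqrt{\alpha_t}}\Big(Y_t^++\beta_ts_t(Y_t^+)+\sqrt{\beta_t/2}\,Z_t^+\Big).\tag{3}$$

**Theorem 2.** *Under Assumptions 1 and 2, the sampler (3) with learning rates (1) satisfies*
$$\mathsf{TV}(q_1,p_1)\le\sqrt{\tfrac12\mathsf{KL}(q_1\|p_1)}\le C_1\Big(\frac{d^{3/2}\log^{3/2}T}{T}+\varepsilon_{\sf score}\sqrt{\log T}\Big),$$
*where $C_1$ depends only on $c_1$.*

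This implies their Theorem 2, whose bound has order $d^3\log^{4.5}T/T+\sqrt d\,\varepsilon_{\sf score}\log^{1.5}T$. The proof is in Appendix C.

## 4 Discussion

The exact coefficients of (2) matter only in the Taylor check (17). This suggests that the argument may extend to schemes of order $p$, with $z^{p+1}$ in place of $z^3$. We have not carried out that extension.

We do not claim optimal dependence on $d$. Other stochastic samplers have smaller iteration bounds (Li and Cai, 2024; Jain and Zhang, 2025).

## A Preliminaries

### A.1 Basic facts

**Textbook tools.** We use Pinsker's inequality, data processing, the convexity and chain rule of KL divergence, and the following four facts.

- **(F1) Area formula.** If a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$ is injective on a Borel set $G$, then $\int_G(g\circ F)\,|\det DF|\le\int_{\mathbb R^d} g$ for every Borel $g\ge0$.
- **(F2) Schwarz lemma.** If $f$ is holomorphic with $|f|\le B$ on $\{|z|<r\}$, and $f(z)=O(z^3)$ at $0$, then $|f(z)|\le B|z|^3/r^3$.
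- **(F3) Determinants.** Every complex square matrix satisfies $|\det(I+M)-1|\le e^{\|M\|_*}-1$. This follows from Weyl's inequality $\sum_i|\lambda_i(M)|\le\|M\|_*$.
- **(F4) Maximal inequality** (Riesz, 1932). Let $g\ge0$ and $\mu>0$ be continuous on $\mathbb R$, and let $\kappa>0$. The set of $y$ such that $\int_y^{y+r}g\mu>\kappa\int_y^{y+r}\mu$ for some $r>0$ has $\mu$-measure at most $\kappa^{-1}\int g\mu$. The substitution $y\mapsto\int_0^y\mu$ reduces this to the usual unweighted statement.

**Rescaling.** Let $W\sim\mathcal N(0,I)$ be independent of $X_0$. Write $\rho_\tau$ for the density of $X_0+\sqrt\tau W$, $S_\tau=\nabla\rho_\tau/\rho_\tau$ for its score, and $\mathbb E_{\tau,x}$ for expectation given $X_0+\sqrt\tau W=x$. Define
$$\tau_t=\frac{1-\overline\alpha_t}{\overline\alpha_t},\quad h_t=\frac{\beta_t}{\overline\alpha_t},\quad k_t=\frac{\beta_{t+1}}{\overline\alpha_t},\quad \widehat S_t(x)=\sqrt{\overline\alpha_t}\,s_t(\sqrt{\overline\alpha_t}\,x),\quad \Delta_t=\widehat S_t-S_{\tau_t}.$$
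Then $X_t/\sqrt{\overline\alpha_t}\sim\rho_{\tau_t}$. Let $\nu_t$ be the law of $Y_t/\sqrt{\overline\alpha_t}$. The pairs $(q_t,p_t)$ and $(\rho_{\tau_t},\nu_t)$ have the same TV distance and KL divergence. Since $\overline\alpha_t\tau_t\le1$,
$$\tau_t\,\mathbb E_{\rho_{\tau_t}}|\Delta_t|^2\le\mathbb E_{q_t}|s_t-s_t^\star|^2,\qquad \tau_t\,\mathbb E_{\rho_{\tau_t}}\|D\Delta_t\|\le\mathbb E_{q_t}\|Ds_t-Ds_t^\star\|.\tag{4}$$

Every one-step statement below is unchanged if we divide positions by $\sigma$, divide times and step sizes by $\sigma^2$, and replace each true or estimated score $S$ by $\sigma S(\sigma\,\cdot)$. We may therefore *normalize $\tau_t=1$* when studying step $t$.

**The probability flow.** Differentiating the Gaussian kernel gives
$$\begin{gathered}
S_\tau(x)=-\frac{\mathbb E_{\tau,x}W}{\sqrt\tau},\qquad DS_\tau(x)=\frac{\mathrm{Cov}_{\tau,x}(W)-I}{\tau},\\
\partial_\tau S_\tau(x)=\frac{\mathbb E_{\tau,x}W-\frac12\mathrm{Cov}_{\tau,x}(W,|W|^2)}{\tau^{3/2}}.
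\end{gathered}\tag{5}$$
As $X_0$ is bounded, $DS_\tau$ is bounded in $x$, locally uniformly in $\tau>0$. Hence the ODE $\dot x_\tau=-\frac12S_\tau(x_\tau)$ has a smooth flow $\Theta_{\tau\to\tau'}$. Its continuity equation is the heat equation $\partial_\tau\rho_\tau=\frac12\operatorname{div}(\rho_\tau S_\tau)$, so the flow carries $\rho_\tau$ to $\rho_{\tau'}$:
$$\rho_{\tau'}(\Theta_{\tau\to\tau'}(x))\det D\Theta_{\tau\to\tau'}(x)=\rho_\tau(x).\tag{6}$$
Along a trajectory,
$$\ddot x_\tau=-\tfrac12Q_\tau(x_\tau),\qquad Q_\tau:=\partial_\tau S_\tau-\tfrac12(DS_\tau)S_\tau.\tag{7}$$

**Learning rates.** We need the following properties of the schedule.

**Lemma 1.** *For $2\le t\le T$,*
$$h_t\le k_t\le3\eta\tau_t,\qquad \tau_{t-1}=\tau_t-h_t,\qquad \tau_{t+1}=\tau_t+k_t+k_t'\quad\text{with }0\le k_t'\le2\eta k_t.$$
*Moreover, $\mathsf{KL}(q_T\|p_T)\le d/T^4$.*

### A.2 Proof of Lemma 1

The two identities hold with $k_t'=k_t\beta_{t+1}/\alpha_{t+1}$. Since $\beta_t\le\beta_{t+1}\le\eta$, we have $h_t\le k_t$ and $k_t'\le2\eta k_t$.

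Let $m_t=\min\{\beta_1(1+\eta)^t,1\}$. We have $\tau_1\ge m_0$, and by induction
$$\tau_t\ge\tau_{t-1}+\eta m_t\ge(1+\eta)m_{t-2}\ge m_{t-1}.$$
Thus $\overline\alpha_t\tau_t=\tau_t/(1+\tau_t)\ge m_{t-1}/2$, which gives $k_t/\tau_t\le2\eta m_{t+1}/m_{t-1}\le3\eta$.

For $t\ge T/2$ we have $(1+\eta)^t\ge T^{c_1/4}\ge T^{c_0}$, so $\beta_t=\eta$. Hence $\overline\alpha_T\le T^{-c_1/2}\le T^{-2c_R-4}$. Conditioning on $X_0$ and using convexity,
$$\mathsf{KL}(q_T\|p_T)\le\tfrac12\overline\alpha_T\mathbb E|X_0|^2+\tfrac d2\big(-\overline\alpha_T-\log(1-\overline\alpha_T)\big)\le d/T^4.\qquad\square$$

## B Analysis for the accelerated ODE sampler (proof of Theorem 1)

### B.1 Main steps of the proof

**Preparation.** In the rescaled variables, (2) gives $\nu_{t-1}=(\psi_t)_\#\nu_t$, where
$$\phi_t=\mathrm{id}-\frac{k_t}2\widehat S_t,\qquad \psi_t=\mathrm{id}+\frac{h_t}2\widehat S_t+\frac{h_t^2}{4k_t}\big(\widehat S_t-\widehat S_{t+1}\circ\phi_t\big).\tag{8}$$

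Set $L=2d+12\log T$. Call $x$ *$\tau$-typical* if $\mathbb E_{\tau,x}\,e^{|W|^2/L}\le e$. At any other point, Jensen's inequality gives $\mathbb E_{\tau,x}\,e^{|W|^2/4}>e^{L/4}$. Since $\mathbb E\,e^{|W|^2/4}=2^{d/2}$, Markov's inequality yields
$$\rho_\tau\{x\text{ is not }\tau\text{-typical}\}\le T^{-3}\le(\eta L)^3.\tag{9}$$

We collect the three sources of error in one function:
$$\xi_t(x)=(\eta L)^3+\eta\sqrt{L\tau_t}\,|\Delta_t(x)|+\eta\tau_t\|D\Delta_t(x)\|_*,\qquad \overline\xi_t=\mathbb E_{\rho_{\tau_t}}\xi_t.$$

**Step 1: reducing to a single step.** Applying the same map to two measures cannot increase their TV distance. By the triangle inequality,
$$\mathsf{TV}(q_1,p_1)\le\mathsf{TV}(q_T,p_T)+\sum_{t=2}^T\mathsf{TV}\big((\psi_t)_\#\rho_{\tau_t},\rho_{\tau_{t-1}}\big).\tag{10}$$

**Step 2: discarding a small set.** The following lemma, proved in Section B.2, turns the average Jacobian bound into a Lipschitz bound.

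**Lemma 2.** *For $0<\kappa<1$ and $2\le t\le T+1$, there is a Borel set $G_t$ of $\tau_t$-typical points with $\rho_{\tau_t}(G_t^c)\le12\,\overline\xi_t/\kappa$ such that, for all $x,x'\in G_t$,*
$$\xi_t(x)\le\kappa,\qquad \eta\tau_t|\Delta_t(x)-\Delta_t(x')|\lesssim\kappa|x-x'|.$$

**Step 3: bounding the density ratios.** Fix $2\le t\le T$ and put
$$G=G_t\cap\phi_t^{-1}(G_{t+1}),\qquad \delta=\xi_t+\xi_{t+1}\circ\phi_t.$$
The next lemma is proved in Section B.3.

**Lemma 3.** *There are absolute constants $\kappa\in(0,1)$ and $C$ for which the following hold.*

*(a) On $G_t$, the map $\phi_t$ is injective and $(\rho_{\tau_{t+1}}\circ\phi_t)\,|\det D\phi_t|\ge\frac14\rho_{\tau_t}$.*

*(b) On $G$, the map $\psi_t$ is injective and $(\rho_{\tau_{t-1}}\circ\psi_t)\,|\det D\psi_t|\ge(1-C\delta)\rho_{\tau_t}$.*

**Step 4: changing variables.** By part (a) and (F1), every Borel $g\ge0$ satisfies
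$$\int_{G_t}(g\circ\phi_t)\,\rho_{\tau_t}\le4\int g\,\rho_{\tau_{t+1}}.$$
Take $g=\mathbf 1_{G_{t+1}^c}$ and then $g=\xi_{t+1}$. With Lemma 2, this gives
$$\rho_{\tau_t}(G^c)+\int_G\delta\,\rho_{\tau_t}\lesssim\overline\xi_t+\overline\xi_{t+1}.\tag{11}$$
By part (b) and (F1), every Borel set $A$ satisfies
$$\rho_{\tau_{t-1}}(A)\ge\int_{G\cap\psi_t^{-1}(A)}(1-C\delta)\rho_{\tau_t}\ge\rho_{\tau_t}(\psi_t^{-1}(A))-\rho_{\tau_t}(G^c)-C\int_G\delta\,\rho_{\tau_t}.$$
Combining this with (11), we obtain
$$\mathsf{TV}\big((\psi_t)_\#\rho_{\tau_t},\rho_{\tau_{t-1}}\big)\lesssim\overline\xi_t+\overline\xi_{t+1}.\tag{12}$$

**Step 5: summing the errors.** Insert (12) into (10), and bound the initial term by Lemma 1 and Pinsker's inequality. By (4), Cauchy–Schwarz and Assumptions 2 and 3,
$$\mathsf{TV}(q_1,p_1)\lesssim\frac{\sqrt d}{T^2}+\sum_{t=2}^{T+1}\overline\xi_t\lesssim T(\eta L)^3+\eta T\big(\sqrt L\,\varepsilon_{\sf score}+d\,\varepsilon_{\sf Jacobi}\big).$$
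Since $\eta T=c_1\log T$, Theorem 1 follows. $\square$

**Remark 1.** If only $s_1,\dots,s_T$ are given, take $s_{T+1}(y)=-y$. With $\tau=\tau_{T+1}\gtrsim T^{2c_R+4}$,
$$\tau\Delta_{T+1}(x)=\frac{x}{1+\tau}-\mathbb E_{\tau,x}X_0,\qquad \tau D\Delta_{T+1}(x)=\frac I{1+\tau}-\frac{\mathrm{Cov}_{\tau,x}(X_0)}\tau.$$
Assumption 1 then gives $\overline\xi_{T+1}\lesssim(\eta L)^3+\eta L/T^2\lesssim(\eta L)^3$. So Theorem 1 holds with the sums in Assumptions 2 and 3 ending at $T$.

### B.2 Proof of Lemma 2

Normalize $\tau_t=1$. Write $\rho=\rho_1$ and $f=\eta\Delta_t$, and let $Z\sim\mathcal N(0,I)$ be independent of $(X_0,W)$.

**Constructing the set.** Call $w\in\mathbb R^d$ *bad at $x$* if, for some $r>0$,
$$\int_0^r|Df(x+\ell w)w|\,\rho(x+\ell w)\,d\ell>\kappa\int_0^r\rho(x+\ell w)\,d\ell.$$
The set of such pairs $(x,w)$ is open. Applying (F4) on each line parallel to $w$ and integrating over the lines gives
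$$\rho\{x:w\text{ is bad at }x\}\le\kappa^{-1}\mathbb E_\rho|(Df)w|.$$
Since $\mathbb E|Df(x)Z|\le\|Df(x)\|_{\rm F}\le\xi_t(x)$, the $\rho$-average of $\mathbb P(Z\text{ is bad at }x)$ is at most $\overline\xi_t/\kappa$. Define
$$G_t=\big\{x:\ x\text{ is 1-typical},\ \ \xi_t(x)\le\kappa,\ \ \mathbb P(Z\text{ is bad at }x)\le\tfrac1{10}\big\}.$$
By (9) and Markov's inequality, $\rho(G_t^c)\le12\,\overline\xi_t/\kappa$.

**The Lipschitz bound.** Let $x,x'\in G_t$ and $r=|x-x'|>0$. On $G_t$ we have $|f|\le\kappa/\sqrt L$, which settles the case $r>L^{-1/2}$.

Suppose $r\le L^{-1/2}$. For $0\le\ell\le r$, the ratio
$$\rho(x+\ell w)/\rho(x)=\mathbb E_{1,x}\exp\big(-\ell w^\top W-\ell^2|w|^2/2\big)$$
lies in $[1/K(w),K(w)]$, where $K(w)=e^{r^2|w|^2/2}\,\mathbb E_{1,x}\,e^{r|w^\top W|}$. The lower bound is Jensen's inequality. Moreover,
$$\mathbb E\,r^2|Z|^2\le1,\qquad \mathbb E_Z\mathbb E_{1,x}\,e^{r|Z^\top W|}\le2\,\mathbb E_{1,x}\,e^{r^2|W|^2/2}\le2e.$$
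By Markov's inequality, there is an absolute constant $K_0$ with $\mathbb P(K(Z)>K_0)\le1/10$.

Thus, with probability at least $4/5$, the vector $Z$ is not bad at $x$ and $K(Z)\le K_0$. In that case
$$|f(x+rZ)-f(x)|\le\int_0^r|Df(x+\ell Z)Z|\,d\ell\le K_0^2\kappa r.$$
So the set $A_x=\{y:|f(y)-f(x)|\le K_0^2\kappa r\}$ has $\mathcal N(x,r^2I)$-measure at least $4/5$. Likewise, $A_{x'}$ has $\mathcal N(x',r^2I)$-measure at least $4/5$.

By Pinsker's inequality, these two Gaussians are within $1/2$ in TV. Hence $A_{x'}$ has $\mathcal N(x,r^2I)$-measure at least $3/10$, and so it meets $A_x$. It follows that $|f(x)-f(x')|\le2K_0^2\kappa r$. $\square$

### B.3 Proof of Lemma 3

Normalize $\tau_t=1$, and drop the index $t$ from $h,k,k',\phi,\psi$. By Lemma 1, the numbers $h$, $k$ and $h^2/k$ are at most $3\eta$, and $k'\le6\eta^2$.

For a vector field $f$, write
$$[f](x)=\sqrt L\,|f(x)|+\|Df(x)\|_*.$$
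Then $\eta[\Delta_t]\le\xi_t$ and, since $\tau_{t+1}\ge1$, also $\eta[\Delta_{t+1}]\le\xi_{t+1}$. By the chain rule,
$$[f\circ g](x)\le2[f](g(x))\qquad\text{whenever }\|Dg(x)\|\le2.\tag{13}$$

#### B.3.1 Bounds near a typical point

Because $X_0$ is bounded, the formula
$$\rho_\tau(y)=(2\pi\tau)^{-d/2}\,\mathbb E\exp\big(-(y-X_0)^\top(y-X_0)/(2\tau)\big)$$
defines a holomorphic function on $\{\operatorname{Re}\tau>0\}\times\mathbb C^d$. The score $S_\tau=\nabla\rho_\tau/\rho_\tau$ is holomorphic away from its zeros. Put $c=1/50$.

**Lemma 4.** *Let $x$ be 1-typical, and let $u\in\mathbb C$ and $v\in\mathbb C^d$ satisfy $L|u|\le c$ and $\sqrt L|v|\le c$. Then*
$$\Big|\frac{\rho_{1+u}(x+v)}{\rho_1(x)}-1\Big|\le\frac12,\qquad [S_{1+u}](x+v)\lesssim L.$$

*Proof.* Write $\mathbb E$ for $\mathbb E_{1,x}$ and set $N=1+|W|^2/L$, so that $\mathbb E\,e^N\le e^2$. By Bayes' rule, the ratio equals $\mathbb E\,\omega$, where
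$$\omega=\exp\Big(-\frac d2\log(1+u)+\frac{u|W|^2-2v^\top W-v^\top v}{2(1+u)}\Big).$$
The exponent has modulus at most $3cN$. By convexity, $|\omega-1|\le e^{3cN}-1\le3c\,e^N$. Hence $|\mathbb E\,\omega-1|\le3ce^2<1/2$.

Let $V=(W+v)/(1+u)$. Differentiating in $v$ shows that, at the point $x+v$,
$$S_{1+u}=-\frac{\mathbb E[\omega V]}{\mathbb E\,\omega},\qquad DS_{1+u}=-\frac I{1+u}+\frac{\mathbb E[\omega VV^\top]}{\mathbb E\,\omega}-S_{1+u}S_{1+u}^\top.$$
For $j=1,2$ we have $\mathbb E[|\omega||V|^j]\lesssim L^{j/2}\,\mathbb E[Ne^{N/2}]\lesssim L^{j/2}$. The second claim follows because $\|VV^\top\|_*=|V|^2$ and $\|I\|_*\le L$. $\square$

#### B.3.2 Part (a) and the injectivity of $\psi$

We may assume that $G_t$ is nonempty, which forces $\eta L\le\kappa^{1/3}$. Implied constants below do not depend on $\kappa$, which we take sufficiently small.

For $x\in G_t$, formula (8) and Lemma 4 at $(u,v)=(0,0)$ give
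$$L(\tau_{t+1}-1)+[\phi-\mathrm{id}](x)\lesssim\kappa^{1/3}.\tag{14}$$
So the left-hand side is at most $c$. Consequently $\|D\phi(x)\|\le2$, and $|\det D\phi(x)|\ge1/2$ by (F3).

Lemma 4 now applies at $(u,v)=(\tau_{t+1}-1,\phi(x)-x)$. It gives $\rho_{\tau_{t+1}}(\phi(x))\ge\rho_1(x)/2$, which proves the inequality in (a). Together with (8), it also gives
$$\sqrt L\,|\psi(x)-x|\lesssim\kappa^{1/3}\qquad(x\in G).\tag{15}$$

For injectivity, suppose that either $x,x'\in G_t$ and $\phi(x)=\phi(x')$, or $x,x'\in G$ and $\psi(x)=\psi(x')$. By (14) and (15), the points $x'$, $\phi(x)$ and $\phi(x')$ lie in the ball of radius $c/\sqrt L$ about $x$. On this ball, Lemma 4 shows that $S_1$ and $S_{\tau_{t+1}}$ are $O(L)$-Lipschitz. Adding the bound of Lemma 2 gives
$$\eta|\widehat S_t(x)-\widehat S_t(x')|\lesssim\kappa^{1/3}|x-x'|.$$
In the second case $\phi(x),\phi(x')\in G_{t+1}$, so we also have
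$$\eta|\widehat S_{t+1}(\phi(x))-\widehat S_{t+1}(\phi(x'))|\lesssim\kappa^{1/3}|\phi(x)-\phi(x')|\lesssim\kappa^{1/3}|x-x'|.$$
In either case, (8) yields $|x-x'|\lesssim\kappa^{1/3}|x-x'|$. For small $\kappa$ this forces $x=x'$.

#### B.3.3 The inequality in part (b)

Collect the estimation errors in two fixed $C^1$ fields on $\mathbb R^d$:
$$a=-\frac k2\Delta_t,\qquad b=\frac h2\Delta_t+\frac{h^2}{4k}(\Delta_t-\Delta_{t+1}\circ\phi).$$
For $z\in\mathbb C$, set $u(z)=zk+z^2k'$ and define
$$\begin{aligned}
\phi^z&=\mathrm{id}-\frac{zk}2S_1+z^3a,\\
\psi^z&=\mathrm{id}+\frac{zh}2S_1+\frac{zh^2}{4k}\big(S_1-S_{1+u(z)}\circ\phi^z\big)+z^3b.
\end{aligned}\tag{16}$$
At $z=1$ these are $\phi$ and $\psi$. Only the true score is evaluated at complex arguments.

Fix $x\in G$ and write $\delta=\delta(x)\le2\kappa$. It suffices to prove $|R(1)-1|\lesssim\delta$ for
$$R(z)=\frac{\rho_{1-zh}(\psi^z(x))\,\det D\psi^z(x)}{\rho_1(x)}.$$

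**$R$ is bounded on a large disc.** We have $\eta L\le\delta^{1/3}$ and, by (13), $[a](x)+[b](x)\lesssim\delta$. Let $0<\theta<1$ and $|z|<r:=\theta\delta^{-1/3}$. Then $|z|\eta L\le\theta$ and $|z|^3\delta\le\theta$, so
$$L|zh|+L|u(z)|+[\phi^z-\mathrm{id}](x)\lesssim\theta.$$
For small $\theta$, Lemma 4 and (13) give $[S_{1+u(z)}\circ\phi^z](x)\lesssim L$, and therefore
$$[\psi^z-\mathrm{id}](x)\lesssim\theta.$$
Fix an absolute constant $\theta$ for which both left-hand sides are at most $c$.

The entries of $\phi^z(x)$ and $D\phi^z(x)$ are polynomials in $z$, and $\rho_{1+u(z)}(\phi^z(x))\neq0$ by Lemma 4. Thus $R$ is holomorphic on $|z|<r$. By Lemma 4 and (F3), $|R|\le\frac32e^c\le2$ there.

**$R-1$ vanishes to third order.** Let $z\to0$ through real values. The constants in $O(\cdot)$ in this paragraph may depend on everything except $z$. By the chain rule, $S_{1+u(z)}\circ\phi^z=S_1+zkQ_1+O(z^2)$. Together with (7), this gives
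$$\psi^z=\mathrm{id}+\frac{zh}2S_1-\frac{z^2h^2}4Q_1+O(z^3)=\Theta_{1\to1-zh}+O(z^3).\tag{17}$$
This computation holds for arbitrary values of $a$ and $b$. Hence $\psi^z(y)-\Theta_{1\to1-zh}(y)$ is $z^3$ times a smooth function of $(z,y,a(y),b(y))$, and the two Jacobians at $x$ also differ by $O(z^3)$. By (6), $R(z)=1+O(z^3)$. Since $R$ is holomorphic, this holds for complex $z$ as well.

**Conclusion.** Take $\kappa<\theta^3/2$, so that $r>1$. The Schwarz lemma (F2), applied to $R-1$, gives
$$|R(1)-1|\le3r^{-3}=3\theta^{-3}\delta.\qquad\square$$

## C Analysis for the accelerated SDE sampler (proof of Theorem 2)

**Preparation.** Fix $2\le t\le T$, normalize $\tau_t=1$, and write $h=h_t\le3\eta$. After rescaling, (3) is the Markov kernel $\mathsf P$ that adds $\mathcal N(0,\frac h2I)$ noise, applies $\mathrm{id}+h\widehat S_t$, and adds $\mathcal N(0,\frac h2I)$ noise again.

Let $\mathsf P^\star$ be the same kernel with the middle map replaced by $\Theta:=\Theta_{1+h/2\to1-3h/2}$. Its three stages send
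$$\rho_1\to\rho_{1+h/2}\to\rho_{1-3h/2}\to\rho_{1-h}.$$
All of these times lie in $[1/2,2]$. In this range, (5) bounds $|\partial_\tau S_\tau(x)|$ and $|Q_\tau(x)|$ by a constant times $\mathbb E_{\tau,x}(1+|W|^3)$. By (5) and Jensen's inequality,
$$\|S_\tau\|_{L^4(\rho_\tau)}\lesssim\sqrt d,\qquad \|\partial_\tau S_\tau\|_{L^2(\rho_\tau)}+\|Q_\tau\|_{L^2(\rho_\tau)}\lesssim d^{3/2}.\tag{18}$$

**Step 1: reducing to a single step.** The chain rule and data processing give
$$\mathsf{KL}(q_{t-1}\|p_{t-1})\le\mathsf{KL}(q_t\|p_t)+\mathcal K_t,\qquad \mathcal K_t:=\mathbb E_{x\sim\rho_1}\mathsf{KL}\big(\mathsf P^\star(x,\cdot)\,\|\,\mathsf P(x,\cdot)\big).\tag{19}$$

**Step 2: coupling the intermediate points.** Let $Z,Z'$ be standard Gaussians, independent of each other and of $(X_0,W)$. Set $X=X_0+W$ and $U=X+\sqrt{h/2}\,Z$.

Assumption 2 controls the score error under $\rho_1$, whereas $U\sim\rho_{1+h/2}$. We therefore shrink the noise when it is large. Let $\mathcal E=\{h|W|^2\le1\}$ and
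$$\widetilde W=\begin{cases}W&\text{on }\mathcal E,\\ \sqrt{1-h/2}\,W&\text{on }\mathcal E^c,\end{cases}\qquad \widetilde U=X_0+\widetilde W+\sqrt{h/2}\,Z.$$

For $0\le u\le h/2$ and $h|w|^2\le1$, the density of $\mathcal N(0,I)$ at $w$ is at most $\exp\big(\frac{u|w|^2}{2(1-u)}\big)\le2$ times that of $\mathcal N(0,(1-u)I)$. Also, $X_0+\sqrt{1-h/2}\,W+\sqrt{h/2}\,Z$ has law $\rho_1$. Hence, for every Borel set $A$,
$$\mathbb P(U\in A,\ \mathcal E)\le2\rho_\tau(A)\quad(1\le\tau\le1+h/2),\qquad \mathbb P(\widetilde U\in A)\le3\rho_1(A).\tag{20}$$

Condition on $(X_0,W)$. Then $U=\widetilde U+W-\widetilde W$ is a function of $\widetilde U$, and the pair $\big(\widetilde U,\ \Theta(U)+\sqrt{h/2}\,Z'\big)$ has second marginal $\mathsf P^\star(X,\cdot)$. Compare this pair with the sampler's intermediate point and output, started at $X$. In both pairs, each stage is conditionally Gaussian with covariance $\frac h2I$. Data processing and the chain rule give
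$$h\,\mathcal K_t\le\mathbb E|W-\widetilde W|^2+\mathbb E\big|\Theta(U)-\widetilde U-h\widehat S_t(\widetilde U)\big|^2.$$
Put $\Gamma=|W-\widetilde W|+|\Theta(U)-\widetilde U-hS_1(\widetilde U)|$. By (20),
$$\mathcal K_t\lesssim h^{-1}\mathbb E\,\Gamma^2+h\,\mathbb E_{\rho_1}|\Delta_t|^2.\tag{21}$$

**Step 3: bounding the discretization error.** The trajectory started from $U$ at time $1+h/2$ has law $\rho_\tau$ at time $\tau$. Taylor's formula with integral remainder, (7) and (18) give
$$\|\Theta(U)-U\|_{L^4}\lesssim h\sqrt d,\qquad \|\Theta(U)-U-hS_{1+h/2}(U)\|_{L^2}\lesssim h^2d^{3/2}.\tag{22}$$

On $\mathcal E$ we have $\widetilde U=U$, so
$$\Gamma\le|\Theta(U)-U-hS_{1+h/2}(U)|+h\int_1^{1+h/2}|\partial_\tau S_\tau(U)|\,d\tau.$$
By (18), (20) and (22), $\mathbb E[\Gamma^2\mathbf 1_{\mathcal E}]\lesssim h^4d^3$.

For $\mathcal E^c$, we use the bound
$$\Gamma\le h|W|+|\Theta(U)-U|+h|S_1(\widetilde U)|,$$
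which holds everywhere. The same three displays give $\|\Gamma\|_{L^4}\lesssim h\sqrt d$. Since $\mathbb P(\mathcal E^c)\le h^4\mathbb E|W|^8\lesssim(hd)^4$, Cauchy–Schwarz yields $\mathbb E[\Gamma^2\mathbf 1_{\mathcal E^c}]\lesssim h^4d^3$.

**Step 4: summing the errors.** By (21) and (4),
$$\mathcal K_t\lesssim\eta^3d^3+\eta\,\mathbb E_{q_t}|s_t-s_t^\star|^2.$$
Summing (19) over $t$ and using Lemma 1 and Assumption 2, we obtain
$$\mathsf{KL}(q_1\|p_1)\lesssim\frac d{T^4}+T\eta^3d^3+\eta T\varepsilon_{\sf score}^2.$$
Since $\eta T=c_1\log T$, Pinsker's inequality completes the proof of Theorem 2. $\square$
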